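# On the Complexity of Branch and Cut Methods that Recognize Solved Subproblems

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The traveling salesman instances of Cook and Hartmann become easy once branch and cut may discard a subproblem that it has already solved up to isomorphism and subdivision of fixed edges. We determine how much this ability helps in general. If the stored subproblems arise from the given instance by fixing edges, then $2^{\Omega(n)}$ operations are still needed in the worst case, even with clique-tree inequalities, integer rounding, and branching on arbitrary integer disjunctions. If subproblems on arbitrary auxiliary graphs may be solved and stored, then the resulting proofs are polynomially equivalent to extended resolution.

*Mathematics Subject Classification.* Primary 90C27; Secondary 03F20, 05C45.

*Key words and phrases.* Traveling salesman problem, branch and cut, isomorphism, extended resolution.

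## RESULTS

Cook and Hartmann [8], building on Chvátal, Cook, and Hartmann [5], proved that branch and cut needs exponentially many operations for the traveling salesman problem, even with clique-tree inequalities and rounding. Dey, Dubey, and Molinaro [9] obtained an exponential bound for branching on arbitrary disjunctions over the subtour polytope.

The instance of [8] is built from graphs $H_i$, each consisting of a circuit $a_ib_ic_id_ie_if_ig_ih_i$ and the chords $(b_i,f_i)$ and $(d_i,h_i)$. The graph $G_k$ joins $H_1,\dots,H_k$ cyclically by the edges $(e_i,a_{i+1})$ and $(c_i,g_{i+1})$. A 2-factor containing all chords and joining edges meets $H_i$ in one of two ways. In *state 1* it uses the paths $a_ib_if_ie_i$ and $g_ih_id_ic_i$, and in *state 0* it uses $a_ih_id_ie_i$ and $g_if_ib_ic_i$. The two states leave isomorphic subproblems, so the lower bound charges the method for solving one subproblem many times. We ask what happens if the method is allowed to notice this.

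Lower bounds for methods that reuse solved subproblems go back to Chvátal [3, 4], for stable sets and knapsacks. Margot [17] prunes branch and cut trees by symmetries of the instance. In propositional logic, Krishnamurthy [16] added symmetry rules to resolution, and Arai and Urquhart [1] proved exponential lower bounds for his local rule. We know of no such bound for the traveling salesman problem. To state ours we first describe the method.

A *subproblem* consists of a graph $G$, a set $R\subseteq E(G)$ of *forced* edges, integral lengths $w$, and an integral bound $l$. It has a variable $x_e$ for each pair of nodes, and the constraints

(1) $x(\delta(v))=2$ for every node $v$, and $0\le x\le 1$,

(2) $x_e=0$ for $e\notin E(G)$, and $x_e=1$ for $e\in R$,

(3) $w^{\mathrm T}x\le l-1$.

Its *solutions* are the 2-factors satisfying (1)–(3). A *restriction* is obtained by deleting some unforced edges and forcing others. To *normalize* a subproblem, subtract $w(R)$ from $l$ and give the forced edges length zero. Two subproblems are *similar* if their normalizations can be made isomorphic by subdividing forced edges into forced paths of length zero. A similarity gives a bijection between solutions that preserves the number of circuits.

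An oracle supplies the subtour constraints

(4) $x(\delta(S))\ge 2$ for nonempty proper node sets $S$,

and the clique-tree inequalities of Grötschel and Pulleyblank [13], which under (1) take the form

(5) $\displaystyle\sum_X x(\delta(X))+\sum_T x(\delta(T))\ \ge\ \sum_X(t_X+1)+2t.$

Here the handles $X$ are pairwise disjoint, the $t$ teeth $T$ are pairwise disjoint, each tooth has a node in no handle, and $X$ meets an odd number $t_X\ge3$ of teeth. We will need no other property of clique trees.

A *proof with recall* is a list of subproblems $P_1,\dots,P_M$ with a branch and cut tree for each. The tree for $P_i$ starts from the constraints of $P_i$. An operation either calls the oracle, or takes a nonnegative combination of available inequalities (rounding the right-hand side, if desired, when the coefficients are integral), or branches on $\pi^{\mathrm T}x\le\pi_0$ versus $\pi^{\mathrm T}x\ge\pi_0+1$ with $\pi,\pi_0$ integral. At each leaf, either $0\ge1$ has been derived, or there is a *recall*: the constraints of some subproblem $P'$ on the same nodes have been derived, and $P'$ is similar to some $P_j$ with $j<i$.

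By induction, no $P_i$ has a hamiltonian solution. When $P_M=(K_n,\emptyset,w,l)$, we have proved that $w^{\mathrm T}x\ge l$ for all hamiltonian circuits. The proof is *internal* if every $P_i$ is a restriction of $P_M$.

Internal proofs already dispose of $G_k$. For $i=k,\dots,0$, store the subproblem with $H_1,\dots,H_i$ in state 1. The first violates a subtour constraint, and each of the others needs one branching and two recalls.

Internal proofs also include the dynamic program of Held and Karp [14]. For each $S$ and $v\in S$, force a shortest path from city 1 through $S$ to $v$, and delete the other edges at its interior nodes. After branching on the next edge $(v,u)$, the path either closes up or is no shorter than the one stored for $S\cup\{u\}$ and $u$, which can then be recalled. Thus $2^nn^{O(1)}$ operations always suffice, and Theorem 1 below is best possible up to the constant in the exponent.

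Both of our theorems use a gadget adapted from $\mathcal{NP}$-completeness proofs for hamiltonicity [11, 19]. A *ladder* has forced edges $(u_j^0,u_j^1)$ for $1\le j<q$, where $q$ is a multiple of 3. It also has two end nodes $u_0^0=u_0^1$ and $u_q^0=u_q^1$, each with one forced edge leaving the ladder. For $1\le j\le q$ and $\varepsilon\in\{0,1\}$, the edge $(u_{j-1}^{\varepsilon},u_j^{1-\varepsilon})$ is the *$\varepsilon$-link* of *gap* $j$. The forced edges and the $\varepsilon$-links form a path through the whole ladder. The ladder represents a variable $y$, the value of $x$ on the 1-link of gap 1. Write $y^1=y$ and $y^0=1-y$ for its two literals.

In each of the gaps $3,6,\dots,q-3$, at most one link $(u,v)$ may be made a *seat* for an outside node $\tau$, called a *token*, by adding the edges $(u,\tau)$ and $(\tau,v)$. A seat on an $\varepsilon$-link is a seat *at the literal* $y^\varepsilon$. It is *reserved* if the edge $(u,v)$ is deleted. Links that are not seats are *plain*, and no further edges meet the ladder. We claim the following.

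(6) *Suppose that $x$ satisfies (1), (2), and (4) for $|S|=4$. Then $x=y^\varepsilon$ on every plain $\varepsilon$-link, and $x_{u\tau}=x_{\tau v}=y^\varepsilon-x_{uv}$ at every seat on an $\varepsilon$-link $(u,v)$.*

To see this, define the weight of a link at one of its ends as the sum of $x$ over its edges at that end. The claim holds in gap 1. If it holds in gap $j-1$, the degree equations give the $\varepsilon$-link of gap $j$ weight $y^\varepsilon$ at its left end. Suppose this link is a seat and has weight $y^\varepsilon+\eta$ at its right end. Then the plain gaps $j+1$ and $j+2$ have total weights $1-\eta$ and $1+\eta$. The subtour constraint on the four nodes of such a gap bounds its weight by 1. Hence $\eta=0$, which proves (6).

For integral $x$, it follows that a token whose only edges go to unreserved seats expresses the disjunction of their literals. If instead all its seats are reserved, it expresses that exactly one literal is true. Finally, to *tie* an edge $(a,b)$ to $y$, we replace it by a path $a\tau b$ and give $\tau$ a reserved seat at $1-y$. When $y$ is 0 or 1, both edges of this path have value $y$.

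**THEOREM 1.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some $\{0,1,2\}$-valued distances $w$ on $K_n$ have the following property. If $l$ is the optimal length, then every internal proof with recall of $w^{\mathrm T}x\ge l$ makes at least $2^{cn}$ oracle calls and recalls in total, however many roundings and branchings it uses.*

PROOF. We modify $G_m$ in two ways. The states will have to form a word of an error-correcting code, and one of the two circuits will visit the $H_i$ in a scrambled order.

Gallager [12] showed that there is a $\gamma\in(0,1)$ such that, for every large multiple $m_0$ of 6, some binary linear code of length $m_0$ and minimum distance at least $\gamma m_0$ is defined by $m_0/2$ parity checks, with six coordinates in each check and three checks on each coordinate. Let $r(A)$ be the dimension of its projection on the coordinate set $A$, and choose $B$ to maximize $|B|/4-r(B)$. Then $r(B)\le m_0/4$, and $r(A\cup B)-r(B)\ge|A|/4$ for every $A$ disjoint from $B$.

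Keep the words that vanish on $B$ and delete those coordinates. This gives a code $C$ of length $m\ge m_0/4$ and distance at least $\gamma m$, with the following property.

(7) *At most $2^{-|A|/4}|C|$ words of $C$ take prescribed values on a set $A$ of coordinates. In particular, $|C|\ge2^{m/4}$.*

Put $s=\lfloor\gamma m/6\rfloor$. An ordering $\rho$ of $\{1,\dots,m\}$ gives each subset two cyclic orders, the natural one and that of $\rho$. Call a bijection between two subsets *faithful* if it carries the two cyclic orders of the first to those of the second, where either order may be reversed and the two may be exchanged. We choose $\rho$ so that

(8) *every faithful bijection moves fewer than $3s$ points.*

This is possible by the first-moment argument used for twins in permutations (see [10]). If a faithful $\sigma$ moves at least $3s$ points, then 3-coloring the paths and cycles formed by the pairs $(i,\sigma(i))$ gives an $s$-set $A$ disjoint from $A'=\sigma(A)$. Fix disjoint $s$-sets $A,A'$, take $\rho$ at random, and condition on its restriction to $A'$. At most $4s$ bijections carry the natural cyclic order of $A$ to one of the two orders of $A'$. Each is faithful for at most $2s$ of the $s!$ equally likely orderings of $A$. So (8) fails with probability at most $3^m\cdot8s^2/s!$, which is less than 1 for large $m$.

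The graph $G$ is now built as follows. Take $H_1,\dots,H_m$ with their chords forced. Add forced edges $(c_i,g_{i'})$ whenever $i'$ follows $i$ cyclically in $\rho$, and forced edges $(e_i,a_{i+1})$ for $i<m$. Join $e_m$ to $a_1$ through a chain of ladders connected by forced edges. The chain has a ladder for each coordinate $z_i$, and one for each even-weight pattern on each parity check of $C$. Tie $(a_i,b_i)$ to $z_i$.

For each check, add tokens with reserved seats expressing two kinds of condition. First, exactly one of its patterns is true. Second, for each of its coordinates $i$, exactly one of $1-z_i$ and the patterns with a 1 in position $i$ is true. Ladders of bounded length suffice, so $G$ has $O(m)$ nodes. By choosing $m_0$ suitably and subdividing the forced edge from $e_m$ to the chain, we obtain exactly $n$ nodes with $m=\Theta(n)$.

Let $E^*$ be the set of forced edges. Each $z\in C$ determines a 2-factor $F_z\supseteq E^*$ in which $H_i$ is in state $z_i$. It has two circuits. The *first* contains the ladders, the tokens, and all $a_i$ and $e_i$; the *second* contains all $c_i$ and $g_i$. The node set of either circuit determines $z$. By (6), every 2-factor of $G$ that contains $E^*$ and has no circuit of length four is some $F_z$.

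Let $w$ be 0 on $E^*$, 1 on the other edges of $G$, and 2 elsewhere. A 2-factor $F$ of $K_n$ has length $n-|F\cap E^*|+|F\setminus E(G)|$. With $l=n-|E^*|+1$, the solutions of $(K_n,\emptyset,w,l)$ are therefore the 2-factors of $G$ containing $E^*$, and none of them is hamiltonian. Now take $z\in C$ with $z_1=1$, and replace $(e_1,f_1)$, $(g_1,h_1)$, $(c_1,d_1)$ in $F_z$ by $(f_1,g_1)$, $(d_1,e_1)$, $(c_1,h_1)$. The result is a hamiltonian circuit of length $l$, so $l$ is optimal.

Consider an internal proof. Given $z\in C$, let $i$ be least such that $F_z$ is a solution of $P_i$, and follow $F_z$ down the tree for $P_i$. Combination and rounding do not cut off integral points. So either $F_z$ violates an inequality from the oracle, or it reaches a recall. In the second case the similarity maps $F_z$ to a solution of an earlier $P_j$, which differs from $F_z$ by the choice of $i$. We then say that the recall *moves* $z$. We will show that

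(i) each inequality (4) or (5) is violated by at most $3n$ of the $F_z$, and

(ii) each recall moves at most $2^{-\gamma m/8}|C|$ words.

For large $m$, (7) gives $3n\le2^{-\gamma m/8}|C|$. Hence (i) and (ii) imply that there are at least $2^{\gamma m/8}$ oracle calls and recalls.

We begin with (i). A subtour constraint is violated by $F_z$ only if $S$ is the node set of one of its circuits, and so for at most one $z$. Now consider (5) and any 2-factor $x$. Call an intersecting pair $(X,T)$ *idle* if no edge of the 2-factor joins $T\cap X$ to $T\setminus X$, and let $\alpha(X)$ and $\alpha(T)$ count the idle pairs containing $X$ and $T$. Since $x(\delta(X))$ is even and at least $t_X-\alpha(X)$, we have

(9) $x(\delta(X))+2\alpha(X)\ge t_X+1$.

The idle intersections in $T$, together with the rest $T^\circ$ of $T$, form $\alpha(T)+1$ nonempty parts with no edges of the 2-factor between them. If $\beta(T)$ of these parts are unions of circuits, then

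(10) $x(\delta(T))-2\alpha(T)\ge2-2\beta(T)$.

Summing (9) and (10) gives (5) with its right-hand side reduced by $2\sum_T\beta(T)$. For $F_z$ we have $\sum_T\beta(T)\le1$, since two such parts would cover all nodes and there are at least three teeth. Thus if $F_z$ violates (5), one part $S$ is the node set of a circuit. Moreover (9) is then tight for every handle, because its slack is even. There are at most $n$ nonempty sets $X\cap T$, so at most $n$ words have $S$ of this form.

Suppose instead that $S=T^\circ$. Each $v\in T\setminus S$ lies in a handle $X$ with $(X,T)$ idle, and $X\cap S=\emptyset$. Tightness in (9) forces $\alpha(X)=1$ and $x(\delta(X))=t_X-1$. Hence every edge of $F_z$ leaving $X$ lies inside another tooth, and $X$ contains both neighbors of $v$ in $F_z$.

Let two words $z,z'$ of this kind have the same tooth $T$, with sets $S,S'$, and say $z_i=1$ and $z_i'=0$. Suppose that $S$ and $S'$ are both first circuits. Then $h_i\in T\setminus S$ is adjacent to $g_i$ in $F_z$, so $g_i$ lies in a handle disjoint from $S$. Also $f_i\in T\setminus S'$ is adjacent to $g_i$ in $F_{z'}$, so this handle contains $f_i$. But $f_i\in S$, a contradiction. If $S$ and $S'$ are both second circuits, the same argument applies with $f_i,e_i,d_i$ in place of $h_i,g_i,f_i$. Each tooth therefore accounts for at most two words, and (i) follows.

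For (ii), suppose that the set $Z$ of words moved by some recall is larger than claimed. Let $I$ be the set of coordinates that are not constant on $Z$. By (7), $m-|I|<\gamma m/2$. Let $D$ be the graph formed by the edges that lie in some but not all $F_z$ with $z\in Z$, and define $D'$ in the same way from the images of these 2-factors.

The edges of $D$ and $D'$ are unforced in the two similar subproblems, so they are never subdivided, and the similarity restricts to an isomorphism $\varphi:D\to D'$. For $z\in Z$, the circuits of $F_z$ correspond to those of its image, and $\varphi$ preserves the cyclic order of the nodes of $D$ on each. Both circuits contain at least $4|I|>4$ such nodes. Since the proof is internal, the image is a 2-factor of $G$ containing $E^*$. It has no circuit of length four, so it is $F_{z'}$ for some $z'\in C$.

A token that occurs in $D$ takes at least two positions, and so has degree at least 4 in $D$. All other nodes of $D$ have degree 2. Deleting the nodes of degree at least 4 leaves pieces of ladders and the paths
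$$L_i=b_ic_id_ie_if_ig_ih_ia_i\qquad(i\in I).$$
Fix $z\in Z$. Of these components, only the $L_i$ meet both circuits of $F_z$. The same description holds for $D'$ and $F_{z'}$, so $\varphi(L_i)=L_{\sigma(i)}$ for an injection $\sigma$ defined on $I$.

State 1 uses three edges of $L_i$ and state 0 uses four. Hence $z'_{\sigma(i)}=z_i$ for $i\in I$. The first circuit visits the $H_i$ in the natural order and the second visits them in the order $\rho$, so $\sigma$ is faithful. By (8), $z$ and $z'$ differ in fewer than $\gamma m/2+3s\le\gamma m$ coordinates. Therefore $z'=z$, contradicting $z\in Z$. □

The proof of (i) applies unchanged to $G_k$. Without recall, that instance thus needs at least $2^k/(24k)$ oracle calls, which sharpens the bound $\Omega(2^{k/9}/k^2)$ of Theorem 2 in [8].

The restriction to internal proofs is essential for our instance. After branching on $z_i$, both branches are similar to restrictions of one auxiliary graph, in which $H_i$ is replaced by two forced edges, the token on $(a_i,b_i)$ is discarded, and its seat is made plain. After $m$ such steps the graph is disconnected. Our second theorem shows that auxiliary graphs give the method the full strength of extended resolution.

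An *extended resolution* refutation derives the empty clause from a set of clauses by resolution, and may at any time introduce a new variable together with clauses defining it as the conjunction of two earlier literals. This system is polynomially equivalent to extended Frege [7], and no superpolynomial lower bound is known for it. The closest precedent for what follows, and our model for it, is the theorem of Pitassi and Urquhart [18] that the Hajós calculus for non-3-colorable graphs is polynomially bounded if and only if extended Frege is. That calculus may identify nodes, whereas a recall can only rename nodes and change the lengths of forced paths.

We need clauses $\Phi(w,l)$ stating that some hamiltonian circuit is shorter than $l$. We use the multistage insertion description of a circuit (see Arthanari and Usha [2]). Let node 0 be a copy of city 1, so that circuits become hamiltonian paths from 0 to 1, and shortcut the cities $n,n-1,\dots,2$ in turn. For $0\le a<b\le n$ with $b\ge2$, the variable $y_{ab0}$ says that $(a,b)$ is an edge of the path. For $0\le a<b<k\le n$, the variable $y_{abk}$ says that shortcutting $k$ creates the edge $(a,b)$. Let $Y_b$ be the set of variables with second subscript $b$. There are four groups of clauses.

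(A) For each $k\ge2$: exactly two variables of $Y_k$ are true, their first subscripts $a<b$ are distinct, and $y_{abk}$ is the only true variable with third subscript $k$. These conditions are written directly as polynomially many clauses.

(B) Exactly one variable of $Y_1$ is true.

(C) Expand $\sum w_{ab}y_{ab0}$ into terms $2^iy$. Working upward from $i=0$, repeatedly replace three terms with coefficient $2^i$ (or two, if only two remain) by $2^iy'+2^{i+1}y''$. Truth-table clauses define the new variables $y'$ and $y''$ as the sum and carry bits. At the end the coefficients are distinct powers of two.

(D) For each minimal set of final terms whose coefficients sum to at least $l$, one of their variables is false. Such a set is determined by its least coefficient, so there are few of these clauses.

Given an assignment satisfying (A) and (B), start from the edge $(0,1)$ and insert $2,\dots,n$ in turn. Just before $k$ is inserted, the edges of the path are given by the true variables $y_{abj}$ with $b<k$ and with $j=0$ or $j\ge k$. At the end they are given by the true $y_{ab0}$. Conversely, every hamiltonian path from 0 to 1 yields such an assignment. So $\Phi(w,l)$ is satisfiable exactly when some hamiltonian circuit is shorter than $l$.

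The *size* of a proof with recall is its length in bits, including its multipliers, handles, teeth, and similarities.

**THEOREM 2.** *Let $w$ be nonnegative integral distances on $K_n$, where $n\ge3$, and let $l$ be a positive integer. An extended resolution refutation of $\Phi(w,l)$ can be converted in polynomial time into a proof with recall of $w^{\mathrm T}x\ge l$, not necessarily internal, and conversely. The first conversion branches only on edges, never rounds, and calls the oracle only for subtour constraints on four nodes. Moreover, all valid inequalities of this form have proofs with recall of polynomial size if and only if extended resolution is polynomially bounded.*

PROOF. Suppose a refutation is given. A *layout* is a subproblem with bound $l$ whose graph consists of a chain of ladders from node 0 to node 1, some of the cities $2,\dots,n$, some edges among these cities and the nodes 0 and 1, and tokens. Each token either ties one of these edges to a variable, or expresses a clause by unreserved seats. The same pair of nodes may be joined by several tied edges. Untied edges $(a,b)$ outside the chain have length $w_{ab}$. Each variable has a nonnegative *coefficient*, which is the length of the 1-link in its first gap, and all other lengths are zero. We fix $q$ large enough that every ladder has a separate gap for each seat it will ever need.

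To *read* a variable is to branch on the 1-link in its first gap. By (6), this fixes every edge of its ladder, apart from the three edges at each unreserved seat of the true literal. It also fixes the edge tied to the variable, if there is one. After some readings and edge branchings in a layout $\Lambda$, let $\Lambda^*$ be the restriction that deletes and forces the edges so fixed. Its constraints are linear consequences of those at the current node of the tree and the subtour constraints on four nodes.

Suppose a layout $\Lambda'$ is obtained from $\Lambda$ by changes of the following kinds.

(a) A ladder for a new variable is inserted in the chain, and a value is chosen for it.

(b) A new token is given its seats and is placed at one whose literal is known to be true. Or a token known to occupy its reserved seat is discarded.

(c) A path outside the chain that is forced in $\Lambda^*$ is lengthened or shortened. A new interior node may be a token tying the path to a variable known to be true.

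(d) The lengths of edges with known values are altered without changing their total contribution.

The seat of a token that disappears becomes plain. Restrict $\Lambda'$ by fixing the values read or chosen and the positions of the new tokens. This deletes the edges from a new clause token to its other seats, and we leave those links as they are in $\Lambda^*$. The new ladders become forced paths, and each new token subdivides a forced edge. So the restriction differs from $\Lambda^*$ only along forced paths, and the total forced length is the same. The two are therefore similar. We list this restriction, close it by recalling $\Lambda'$, and recall it at the current node of the tree for $\Lambda$.

It is now enough to give a sequence of layouts, each with a tree of polynomial size whose leaves are infeasible or lead in this way to the next layout. The proof lists them in reverse order. All feasible leaves of a tree will lead to the same layout.

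For $K_n$ itself, branch until the two edges at city 1 are known, and subdivide one of them by node 0. The result is similar to a restriction of the first layout, which is the complete graph on $0,\dots,n$ with the forced edge $(0,1)$ as its chain.

Next treat the other edges $(a,b)$ one at a time. Branch on $x_{ab}$ and insert a ladder for $y_{ab0}$ with the same value. Tie the edge to this variable, by (c) if the value is 1 and by (b) if it is 0. By (d), make $w_{ab}$ the coefficient of $y_{ab0}$.

Now take $k=n,\dots,2$. At this point the edges at $k$ are precisely those tied to the variables of $Y_k$. Read these variables, stopping if three are true; the tree has $O(|Y_k|^3)$ nodes. The degree equation at $k$ makes a leaf infeasible unless exactly two are true. If these two have the same first subscript, they give a circuit on four nodes, which violates (4).

Otherwise they give a forced path $a\tau k\tau'b$ with $a<b$. Insert ladders for the variables with third subscript $k$, making only $y_{abk}$ true. Shorten the path to $a\tau''b$, where $\tau''$ ties it to $y_{abk}$. By (b), discard the remaining tokens of $Y_k$ and add tied edges for the new false variables. Every variable in the clauses (A) for $k$ now has a known value, and these clauses are all true, so their tokens can be added by (b). The resulting layout does not depend on the leaf. After $k=2$, read $Y_1$. The degree equation at node 1 lets us add the clauses (B) in the same way.

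For each step of (C), read its two or three inputs, insert the sum and carry variables with their correct values, add the defining clauses, and adjust the coefficients by (d). For a clause of (D), read its variables until a false one is found, and place the new token there. If all are true, then (3) is violated. The layout now has a token for every clause of $\Phi(w,l)$.

Finally, follow the refutation. An extension step is handled like a step of (C), with no change of coefficients. To add the resolvent of two clauses, read its literals until a true one is found, and place the token there. If all are false, read the variable resolved upon. All literals of one parent clause are then false, and by (6) the degree equation at its token fails. When the resolvent is the empty clause, every leaf is infeasible and the sequence ends.

There are polynomially many layouts, each of polynomial size. Every leaf asserts linear consequences of polynomially many constraints, so its multipliers can be found by linear programming. This completes the first conversion.

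For the converse we use the translation theorem of S. Cook [6] (see Chapter 12 of [15]). It concerns the theory PV, which has symbols for polynomial-time algorithms and induction for polynomial-time predicates. If PV proves that such a predicate holds for all inputs, then the propositional translations of this statement have extended resolution proofs constructible in polynomial time. We apply it to the statement that, if $\Pi$ is a proof with recall of $w^{\mathrm T}x\ge l$, then no assignment satisfies $\Phi(w,l)$.

From a satisfying assignment, the insertion procedure computes a hamiltonian solution of $P_M$, written as a cyclic list of nodes. Given a hamiltonian solution of $P_i$, follow it down the tree for $P_i$. It satisfies (4), since the list enters and leaves $S$. It satisfies (5) by (9) and (10), where now $\beta(T)=0$. By induction along the branch it satisfies every derived inequality, and so it reaches a recall. The similarity recorded in $\Pi$ turns the list into a hamiltonian solution of some $P_j$ with $j<i$. This cannot happen $M$ times. All objects in this argument are computed in polynomial time, and all inductions are on polynomial-time predicates, so it is an argument in PV. Substituting the bits of $\Pi$, $w$, and $l$ in the translation gives the required refutation.

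It remains to prove the last assertion. If extended resolution is polynomially bounded, the first conversion gives short proofs with recall. For the other direction, let $\Psi$ be an unsatisfiable set of clauses. Form a closed chain with a ladder for each variable, and add a token with unreserved seats for each clause. Define $w$ and $l$ from this graph and its forced edges as in Theorem 1. By (6), the inequality $w^{\mathrm T}x\ge l$ is valid, so by assumption it has a short proof with recall. An assignment satisfying $\Psi$ would give a hamiltonian circuit of length $l-1$, by placing each token at its first true literal. With this construction in place of the insertion procedure, the preceding argument yields a short extended resolution refutation of $\Psi$. □
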